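\documentclass[reprint,aps,prx]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,physics,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{One-Sided Learning of Sign-Free Quantum Boltzmann Machines\\ from Logarithmically Many Classical Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum Boltzmann machine (QBM) is commonly fitted to a classical distribution $q$ through the pure state with amplitudes $\sqrt{q}$. In the worst case, the off-diagonal expectation values of this target take exponentially many samples to estimate. We show that a sign-free ansatz, made of $m$ bounded operators with nonnegative matrix entries, can be trained without estimating them. For every $q$, $\cO(\epsilon^{-2}\log m)$ samples suffice to find a QBM in which each of the $m$ expectation values is at least that of the target minus $\epsilon$, and the diagonal ones match to within $\epsilon$. This bound is optimal and does not depend on the number of qubits, the locality, or the interaction graph. The learning rule uses polynomially many quantum Gibbs states and classical Gibbs samples, whose preparation time we do not bound. If the data are computational-basis measurements of a ground state of an unknown Hamiltonian in the ansatz, the same samples determine the expectation values of its terms to weighted average error $2\epsilon$, with no assumption on the gap. For arbitrary data, if the weights are bounded and each off-diagonal weight ranges over a factor $\kappa$, we minimize the relative entropy to within a factor $\kappa$ and a small additive error. Any smaller factor requires exponentially many samples in the worst case.
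\end{abstract}

\maketitle

\section*{Introduction}

Generative models learn a distribution from examples and then produce new ones. The Boltzmann machine~\cite{AHS} is among the oldest such models. Without hidden units it is also among the best understood, because its loss is convex and training amounts to matching averages that can be read off a small data set.

The quantum Boltzmann machine (QBM)~\cite{Amin,KW,Kappen} replaces the energy function by a Hamiltonian with non-commuting terms. Coopmans and Benedetti~\cite{CB} proved that a QBM without hidden units can be trained with polynomially many Gibbs states, once the expectation values of the target are available to sufficient precision. Much of the data of interest is classical, however, and a list of bit strings assigns no obvious value to a non-commuting term. Amin et al.~\cite{Amin} found that their tractable bound on the likelihood cannot train the transverse field. Kappen~\cite{Kappen} proposed to take as the target the pure state whose amplitudes are the square roots of the data distribution $q$. This embedding is adopted in Ref.~\cite{CB}. It also underlies the experiments of T\"uys\"uz et al.~\cite{Tuysuz}, where QBMs of up to 16 qubits fit classical data better than their classical counterparts.

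In these works $q$ is either known exactly or replaced by a histogram, and neither option scales. A polynomial number of samples from a source of high min-entropy contains no two nearby strings. The local off-diagonal expectation values of the embedded histogram then vanish, and the trained QBM is classical. A better estimator cannot repair this in general, since even one such expectation value needs $\Omega(2^{n/2})$ samples for $n$ features. This leaves open whether the non-commuting terms of a large QBM can be learned from a realistic amount of classical data.

In this work we give a positive answer for \emph{sign-free} ans\"atze, whose operators have nonnegative matrix entries and nonnegative weights. They correspond to stoquastic Hamiltonians~\cite{BDOT} and include the transverse-field Ising machine of Ref.~\cite{Amin}. We ask that every expectation value of the model be at least that of the target, up to an error $\epsilon$. We prove that $\cO(\epsilon^{-2}\log m)$ samples achieve this for any $m$ bounded sign-free operators and any distribution. The same number is already necessary for $m$ classical averages, so the non-commuting terms come at no extra cost in data.

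The one-sided guarantee becomes two-sided to the extent that the ansatz fits the data. For samples from a ground state of an unknown Hamiltonian in the ansatz, it determines the expectation values of the terms on weighted average. If there is also an inverse-polynomial gap, polynomially many samples determine the whole state. Under model mismatch, and for off-diagonal weights confined to a range of ratio $\kappa$, we show that $\kappa$ is the best approximation factor for the relative entropy that polynomially many samples can guarantee.

Our main resource is the number of data samples. We also count calls to Gibbs samplers, as in Ref.~\cite{CB}. The learning rule has a free phase, which measures Gibbs states of the QBM, and a clamped phase, which samples a layered classical Gibbs distribution attached to one data point. Each phase needs polynomially many calls. A single call of either kind may take exponential time, and we claim no quantum speedup.

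Several related problems use more information than we have. Shadow tomography~\cite{HKP,JHL,GPSTW}, Hamiltonian learning from Gibbs states as in Ref.~\cite{AAKS}, and certification of sign-free ground states~\cite{HPS} all measure copies of the target outside the computational basis. Neural-network tomography of positive states~\cite{Torlai} uses a single basis, with numerical evidence of success. When the off-diagonal weights are known, fitting the diagonal ones is a convex problem in the spirit of Hohenberg and Kohn~\cite{HK}, but here these weights are unknown. The closest idea comes from hypothesis selection. Bousquet, Kane, and Moran~\cite{BKM} find a distribution that is nearly as close as $q$ to each of $m$ candidates in total variation, although the distances cannot be estimated. Bousquet et al.~\cite{BBEKM} do so with $\tilde{\cO}(\epsilon^{-2}\log m)$ samples. Our problem is the counterpart of theirs for quadratic forms in $\sqrt q$. Their tests are bounded and come from an optimization over the whole domain. Ours are unbounded, which calls for a different analysis, but they are explicit and can be sampled.

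We first define the problem and the learning rule. We then state the results and discuss generalization. Complete proofs are in the Supplementary Notes.

\section*{Methods}

The data are $M$ independent samples $s^1,\dots,s^M$ from an unknown distribution $q$ on $\{0,1\}^n$. The \emph{target} is the embedding of $q$ itself,
\begin{equation}
\eta=\dyad{\sqrt q},\qquad \ket{\sqrt q}=\sum_x\sqrt{q(x)}\ket{x}.
\end{equation}
The \emph{model} is the fully-visible QBM
\begin{equation}
\rho_\theta=\frac{e^{\cH_\theta}}{Z(\theta)},\qquad \cH_\theta=\sum_{i=1}^m\theta_iH_i,
\end{equation}
with $Z(\theta)=\Tr e^{\cH_\theta}$. It generates samples from $p_\theta(x)=\matrixel{x}{\rho_\theta}{x}$. We write $\lambda(\theta)$ for the largest eigenvalue of $\cH_\theta$. With this sign convention, a ground state is a state supported on the corresponding eigenspace. Logarithms are natural, and $X_j,Y_j,Z_j$ are the Pauli operators on qubit $j$.

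Since $\eta$ is pure, the relative entropy loss is
\begin{equation}
\label{eq:loss}
S(\eta\|\rho_\theta)=\log Z(\theta)-\sum_i\theta_i\expval{H_i}_\eta .
\end{equation}
By data processing, it is an upper bound on the Kullback--Leibler divergence $D(q\|p_\theta)$. The learning problem of Ref.~\cite{CB} asks for
\begin{equation}
\label{eq:twosided}
|\expval{H_i}_{\rho_\theta}-\expval{H_i}_\eta|\le\epsilon\qquad\forall i.
\end{equation}
Two elementary observations, proved in Supplementary Note 5, show what goes wrong when only samples are given.

\begin{proposition}[Obstructions]
\label{prop:obstruction}
(a) Let the $H_i$ be distinct Pauli strings of weight at most $k$, and let $\hat\eta$ be the embedding of the histogram of the data. With probability at least $1-M^2n^k\max_xq(x)$, the following holds for every $\theta$ with a nonzero off-diagonal weight: setting all off-diagonal weights to zero strictly lowers $S(\hat\eta\|\rho_\theta)$.

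(b) Let the ansatz contain $X_1$. An algorithm that achieves Eq.~\eqref{eq:twosided} with $\epsilon=1/4$ and probability $2/3$ for every $q$ needs $M\in\Omega(2^{n/2})$.
\end{proposition}

There is no conflict with Ref.~\cite{CB}, whose theorems take the precision of the target expectations as an input. To go further we restrict the ansatz and relax the goal.

\begin{definition}[Sign-free ansatz]
An ansatz is sign-free if each $H_i$ is a real symmetric matrix with nonnegative entries in the computational basis and operator norm $\|H_i\|\le1$, and the weights satisfy $\theta_i\ge0$. Whenever $H_i$ is diagonal, we require that $I-H_i$ also belong to the ansatz.
\end{definition}

The last convention at most doubles $m$, and it lets diagonal couplings take either sign. The operators need not be local, sparse, or linearly independent. The transverse-field Ising machine corresponds to $X_j$, $(I\pm Z_j)/2$, and $(I\pm Z_jZ_k)/2$. For that machine nonnegative transverse fields lose nothing, because reversing one leaves $Z(\theta)$ unchanged and $\expval{X_j}_\eta\ge0$. Adding $(X_jX_k\pm Y_jY_k)/2$ gives the sign-free part of the fully-connected ansatz in Refs.~\cite{Kappen,CB}.

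\begin{definition}[One-sided QBM learning problem]
\label{def:problem}
Given samples from $q$, a sign-free ansatz, and $\epsilon>0$, find $\theta\ge0$ such that
\begin{equation}
\label{eq:onesided}
\expval{H_i}_{\rho_\theta}\ge\expval{H_i}_\eta-\epsilon\qquad\forall i.
\end{equation}
\end{definition}

For diagonal operators this is Eq.~\eqref{eq:twosided}, so the problem contains classical Boltzmann machine learning. The other operators compete with these and with each other. The learner must therefore find an attainable vector of expectation values that lies above a point it cannot locate. The choice of phases in $\eta$ is the most demanding one. Any state $\tau$ with diagonal $q$ has $|\tau_{xy}|\le\sqrt{q(x)q(y)}$, and hence
\begin{equation}
\label{eq:maximal}
\expval{H_i}_\tau\le\expval{H_i}_\eta\qquad\forall i.
\end{equation}
A solution thus satisfies Eq.~\eqref{eq:onesided} for every quantum state that could have produced the data.

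We now describe the learning rule. For a vector $v$ with positive entries, define the \emph{local estimators}
\begin{equation}
\label{eq:local}
R_i(x)=\frac{(H_iv)(x)}{v(x)},
\end{equation}
as in quantum Monte Carlo. Let $\mathbf 1$ be the all-ones vector. Set $\gamma=\epsilon/17$ and $\beta=n/\gamma$, and start from $W_i=1/m$. For $t=1,\dots,M$, do the following.
\begin{enumerate}
\item Put $w_i=(1-\gamma)W_i/\sum_jW_j+\gamma/m$.
\item \emph{Free phase.} Measure copies of $\sigma^t=\rho_{\beta w}$ to obtain $e_i\in[0,1]$ with $|e_i-\expval{H_i}_{\sigma^t}|\le\gamma$. Put $z=w\cdot e+3\gamma$.
\item \emph{Clamped phase.} For $v=(I-\cH_w/z)^{-1}\mathbf 1$, obtain $r_i$ with $R_i(s^t)\le r_i\le R_i(s^t)+\gamma$.
\item Update
\begin{equation}
\label{eq:update}
W_i\leftarrow W_i\,[1+\gamma(r_i-e_i)].
\end{equation}
\end{enumerate}
Let $\bar e_i$ be the average of $e_i$ over the $M$ rounds. A \emph{final stage}, which uses no data, produces a single QBM. Starting from $\theta=0$, estimate all $\expval{H_i}_{\rho_\theta}$ to within $\gamma$. If some estimate is below $\bar e_i-3\gamma$, increase one such $\theta_i$ by $\gamma$ and repeat, for at most $2n/\gamma^2$ updates. Otherwise return $\theta$.

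The vector $v$ is never computed. Consider paths $(i_1,x_1,\dots,i_\ell,x_\ell)$ that start at the data point $x_0=s^t$ and have length $0\le\ell\le L$. The \emph{clamped distribution} gives a path probability proportional to
\begin{equation}
\label{eq:path}
\prod_{k=1}^{\ell}\frac{w_{i_k}}{z}\matrixel{x_{k-1}}{H_{i_k}}{x_k}.
\end{equation}
Once short paths are padded, this is a classical Gibbs distribution with hard constraints on $L$ layers, in which only consecutive layers interact. It is a variant of the stochastic series expansion~\cite{SSE}. Up to a truncation error, the first operator on the path is $H_i$ with probability $w_iR_i(s^t)/z$. The clamped phase therefore only has to count first operators.

\section*{Results}

\subsection*{Sample complexity}

Our main result is that this rule solves the one-sided problem with the optimal amount of data.

\begin{theorem}[QBM training from classical samples]
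\label{thm:main}
Let $\{H_i\}_{i=1}^m$ be a sign-free ansatz on $n$ qubits, let $q$ be any distribution, and let $\epsilon,\delta\in(0,1)$. Given
\begin{equation}
\label{eq:M}
M=\left\lceil\frac{289}{\epsilon^2}\log\frac{2m}{\delta}\right\rceil
\end{equation}
samples from $q$, the learning rule returns $\theta\ge0$ that satisfies Eq.~\eqref{eq:onesided} with probability at least $1-\delta$. The output has $\cO(n/\epsilon^2)$ nonzero weights and $\|\theta\|_1\in\cO(n/\epsilon)$.

With $\Lambda=\log\frac{2mn}{\epsilon\delta}$, the rule uses $\cO(m(n+\Lambda)\Lambda/\epsilon^4)$ Gibbs states of the ansatz, all with weights of $\ell_1$ norm $\cO(n/\epsilon)$. It also uses $\cO(m^2\Lambda^2/\epsilon^6)$ draws from clamped distributions with $L\in\cO((n+\Lambda)/\epsilon)$.

Conversely, for $\epsilon\le1/6$ and $n\ge4$ there is a sign-free ansatz with $m=2n$ on which any algorithm with success probability $2/3$ needs $\Omega(\epsilon^{-2}\log m)$ samples.
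\end{theorem}

The upper bounds are proved in Supplementary Note 3 and the converse in Supplementary Note 5. The proof has three ingredients.

First, for any positive $v$, the diagonal matrices with entries $R_i(x)$ satisfy $R_i\succeq H_i$. This is the inequality behind the bounds of Barta~\cite{Barta} and of Donsker and Varadhan~\cite{DV}. It also underlies minimum probability flow and interaction screening~\cite{MPF,IS}. It replaces $m$ non-commuting operators by commuting upper bounds, all of which can be evaluated on one classical sample.

Second, our choice of $v$ makes these bounds nearly tight in the direction $w$, in that $w\cdot R(x)\le w\cdot e+3\gamma$ for every string $x$. The update~\eqref{eq:update}, which is the Prod rule of Ref.~\cite{Prod}, then nearly conserves the total weight. No single $W_i$ can grow much.

Third, $W_i$ must grow if $e_i$ stays below $\expval{H_i}_\eta$. The values $R_i(x)$ can be of order $m/\epsilon$, so a concentration bound based on their range would lose powers of $m$. We instead bound the expected \emph{reciprocal} of the multiplier in Eq.~\eqref{eq:update}. Matrix inversion reverses the operator order, so $R_i$ can be traded for the bounded operator $H_i$. This gives the rate in Eq.~\eqref{eq:M}.

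The final stage is the known greedy construction of a Gibbs state from attainable expectation values~\cite{BKLLSW}. We have not optimized the number of sampler calls. For operators on at most $k$ qubits, classical shadows~\cite{HKP} replace the leading factor $m$ in the number of Gibbs states by $4^k$.

\subsection*{Recovering the target}

No state can raise all the expectation values of a ground state at once. This turns Eq.~\eqref{eq:onesided} into a two-sided statement, as we show in Supplementary Note 4.

\begin{theorem}[Recovery]
\label{thm:recovery}
Let $\theta$ solve the one-sided problem for a sign-free ansatz, and let $\tau$ be any state with diagonal $q$. For any $\theta^*\ge0$, put $\Delta=\lambda(\theta^*)-\expval{\cH_{\theta^*}}_\tau$. Then
\begin{equation}
\label{eq:l1}
\sum_i\theta_i^*\,|\expval{H_i}_{\rho_\theta}-\expval{H_i}_\tau|\le\Delta+2\epsilon\|\theta^*\|_1 .
\end{equation}
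If the largest eigenvalue of $\cH_{\theta^*}$ is simple and has gap $g$, then
\begin{equation}
\label{eq:gap}
\tfrac12\|\rho_\theta-\tau\|_1\le2\sqrt{(\Delta+\epsilon\|\theta^*\|_1)/g}.
\end{equation}
With no assumption on the spectrum,
\begin{equation}
\label{eq:trace}
\tfrac12\|\rho_\theta-\eta\|_1\le2\sqrt{\frac{S(\eta\|\rho_{\theta^*})+\epsilon\|\theta^*\|_1}{\log2}} .
\end{equation}
\end{theorem}

The learner is not told $\theta^*$. Suppose the data come from a ground state, so that $\Delta=0$. Then $\cO(\epsilon^{-2}\log m)$ measurements in one basis give the expectation values of the terms, including the off-diagonal ones, to weighted average error $2\epsilon$. The Hamiltonian may be frustrated, gapless, degenerate, or nonlocal. If all its off-diagonal weights are at least $\theta_{\min}$, running the rule at precision $\epsilon\theta_{\min}/(2\|\theta^*\|_1)$ solves the original problem~\eqref{eq:twosided} for that state. Thermal data are covered as well, with $\Delta\le(n\log2)/b$ for $\tau=\rho_{b\theta^*}$.

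The last two bounds control every observable, and in particular the total variation distance between $p_\theta$ and $q$. For a unique ground state with gap $g$, trace distance $\xi$ takes $\cO(\|\theta^*\|_1^2g^{-2}\xi^{-4}\log m)$ samples. In this special case polynomially many samples would also suffice for hypothesis selection over an exponentially large net of Hamiltonians. Theorem~\ref{thm:main} replaces that search by polynomially many calls to samplers for the ansatz.

\subsection*{Model mismatch}

When no model fits well, one would still like to compete with the smallest loss. That loss cannot be estimated from polynomially many samples in general, but it can be approximately minimized.

\begin{theorem}[Optimal approximation factor]
\label{thm:agnostic}
Consider a sign-free ansatz and $\kappa\ge1$. Let $\Theta$ be a compact set of nonnegative weight vectors of $\ell_1$ norm at most $B$. Assume that $\phi_i\le\kappa\phi_i'$ for all $\phi,\phi'\in\Theta$ and every non-diagonal $H_i$. Let $\theta$ solve the one-sided problem, and let $\hat\phi$ minimize $S(\rho_\theta\|\rho_\phi)$ over $\phi\in\Theta$ to within $\xi$. Then
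\begin{equation}
\label{eq:agnostic}
S(\eta\|\rho_{\hat\phi})\le\kappa\min_{\phi\in\Theta}S(\eta\|\rho_\phi)+(\kappa+1)\epsilon B+\xi .
\end{equation}

Conversely, for every $1\le C<\kappa$ there are constants $\Gamma,\epsilon>0$ with the following property. Take the ansatz $\{X_j\}_{j=1}^n$, with $\Theta=[\Gamma,\kappa\Gamma]^n$ and $B=\kappa\Gamma n$. An algorithm that, for every $q$ and with probability $2/3$, returns a point of $\Theta$ with loss at most $C\min_{\phi\in\Theta}S(\eta\|\rho_\phi)+\epsilon B$ needs $\Omega(2^{n/2})$ samples.
\end{theorem}

The two parts are proved in Supplementary Notes 4 and 5. Finding $\hat\phi$ requires no further data. For convex $\Theta$ it is a convex problem whose gradient is a difference of Gibbs expectation values, as in Ref.~\cite{CB}. The right-hand side of Eq.~\eqref{eq:agnostic} also bounds $D(q\|p_{\hat\phi})$. When $B\in\cO(n)$ and $\kappa$ is fixed, $\cO(\log m)$ samples make the additive error per qubit as small a constant as desired.

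\subsection*{Generalization}

Ref.~\cite{CB} draws the ansatz at random from a large family and concludes, from a theorem of Aaronson~\cite{Aaronson}, that most members of the family are matched. Since Eq.~\eqref{eq:M} is logarithmic in $m$, a polynomial data set gives our one-sided guarantee for every member of an exponentially large sign-free family. The computation then remains polynomial only in the size of the family.

This has a purely classical reading. For a permutation $\pi$ of $\{0,1\}^n$, the overlap $A_\pi(q)=\sum_x\sqrt{q(x)q(\pi x)}$ measures how nearly $\pi$ is a symmetry of $q$.

\begin{corollary}[Statistics and symmetries]
\label{cor:gen}
Fix a family of $K$ Boolean functions $f$ and permutations $\pi$ on $\{0,1\}^n$. From $\cO(\epsilon^{-2}\log(2K/\delta))$ samples of any $q$, one obtains with probability at least $1-\delta$ a QBM with $\cO(n/\epsilon^2)$ terms, possibly nonlocal, such that
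\begin{equation}
|\mathbb E_{p_\theta}f-\mathbb E_qf|\le\epsilon,\qquad A_\pi(p_\theta)\ge A_\pi(q)-\epsilon
\end{equation}
for all $f$ and $\pi$ in the family.
\end{corollary}

The first condition alone is met by memorizing the data, and matching averages is known to be compatible with a very small support~\cite{Raj}. The second condition says that the model keeps every approximate symmetry of the source in the family. This holds although, in general, the data do not reveal which permutations are symmetries.

\section*{Conclusions}

The expectation values needed to fit a QBM to classical data cannot in general be estimated from polynomially many samples. For sign-free ans\"atze we have shown that they can all be met or exceeded, up to $\epsilon$, with $\cO(\epsilon^{-2}\log m)$ samples. This suffices to recover the target when the ansatz fits. Under mismatch, and with off-diagonal weights in a bounded range, it gives the optimal approximation factor for the loss.

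Three questions remain. The first concerns signs. Allowing both $X_1$ and $-X_1$ restores the lower bound of Proposition~\ref{prop:obstruction}, so a general ansatz needs a different objective. The second concerns temperature. For data from a thermal QBM, our bounds keep an error set by the thermal energy, and we do not maximize the likelihood in that regime. The third concerns running time. The statistical part of our proof holds for any positive vector $v$, and the growth of $\sum_iW_i$ can be observed during training. One could therefore try variational states in place of both samplers and monitor the resulting error bound.

\clearpage
\onecolumngrid
\begin{center}\textbf{\large Supplementary Information}\end{center}

\section*{Supplementary Note 1: Mathematical preliminaries}

We use the following standard facts. If $A\succeq B\succ0$, then $A^{-1}\preceq B^{-1}$. Hermitian matrices satisfy the Golden--Thompson inequality $\Tr e^{A+B}\le\Tr[e^Ae^B]$. Both are in Ref.~\cite{Bhatia}. By the Perron--Frobenius theorem, a symmetric matrix with nonnegative entries has norm equal to its largest eigenvalue. A random variable $Y\in[-1,1]$ satisfies Hoeffding's lemma, $\mathbb Ee^{\gamma Y}\le e^{\gamma\mathbb EY+\gamma^2/2}$. Its mean can therefore be estimated to within $\zeta$, with failure probability $\delta'$, from $\cO(\zeta^{-2}\log(2/\delta'))$ draws. Finally, a state $\rho$ and a unit vector $u$ satisfy
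\begin{equation}
\label{eq:fvdg}
\tfrac12\|\rho-\dyad{u}\|_1\le\sqrt{1-\matrixel{u}{\rho}{u}}.
\end{equation}

\begin{lemma}
\label{lem:energy}
For any weights $w$ and any $b>0$, we have $\lambda(w)-(n\log2)/b\le\expval{\cH_w}_{\rho_{bw}}\le\lambda(w)$.
\end{lemma}

\begin{proof}
The upper bound is clear. For the lower bound, $b\expval{\cH_w}_{\rho_{bw}}$ equals $\log Z(bw)$ minus the entropy of $\rho_{bw}$. The first term is at least $b\lambda(w)$, and the entropy is at most $n\log2$.
\end{proof}

\section*{Supplementary Note 2: Properties of the local estimators}

\subsection*{Commuting upper bounds}

The first lemma is classical~\cite{Barta,DV}, and we include its short proof.

\begin{lemma}
\label{lem:barta}
Let $H$ be symmetric with nonnegative entries, and let $v$ have positive entries. The diagonal matrix $R$ with entries $R(x)=(Hv)(x)/v(x)\ge0$ satisfies $R\succeq H$.
\end{lemma}

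\begin{proof}
For any complex vector $f$, expanding the square and using the symmetry of $H$ gives
\begin{equation}
\matrixel{f}{(R-H)}{f}=\frac12\sum_{x,y}H_{xy}\,v(x)v(y)\left|\frac{f(x)}{v(x)}-\frac{f(y)}{v(y)}\right|^2\ge0 . \qedhere
\end{equation}
\end{proof}

The next lemma is the only place where the distribution of the data enters. Its bound does not depend on the size of $R$.

\begin{lemma}[Reciprocal moment]
\label{lem:reciprocal}
In the setting of Lemma~\ref{lem:barta}, assume $\|H\|\le1$, $e\in[0,1]$, and $0<\gamma\le1/10$. Then
\begin{equation}
\mathbb E_{s\sim q}\left[\frac{1}{1+\gamma(R(s)-e)}\right]\le\exp\left[-\gamma\big(\expval{H}_\eta-e\big)+5\gamma^2\right].
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:barta},
\begin{equation}
I+\gamma(R-eI)\succeq I+\gamma(H-eI)\succeq(1-2\gamma)I\succ0.
\end{equation}
Since $R$ is diagonal and $\eta$ has diagonal $q$, the expectation in the lemma equals
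\begin{equation}
\Tr\left[\eta\,(I+\gamma(R-eI))^{-1}\right]\le\Tr\left[\eta\,(I+\gamma(H-eI))^{-1}\right].
\end{equation}
For $|y|\le2\gamma$ we have
\begin{equation}
\frac1{1+y}=1-y+\frac{y^2}{1+y}\le1-y+\frac{4\gamma^2}{1-2\gamma}\le1-y+5\gamma^2 .
\end{equation}
Applying this to the eigenvalues of $\gamma(H-eI)$ bounds the last trace by $1-\gamma(\expval{H}_\eta-e)+5\gamma^2$. The claim follows from $1+y\le\exp(y)$.
\end{proof}

\subsection*{The clamped phase}

\begin{lemma}
\label{lem:clamped}
Let $0<\gamma\le1/10$, and let $w$ be a probability vector with $w_i\ge\gamma/m$. Let $e\in[0,1]^m$ satisfy $|e_i-\expval{H_i}_{\rho_{\beta w}}|\le\gamma$ for all $i$, where $\beta=n/\gamma$. Put $z=w\cdot e+3\gamma$.
\begin{enumerate}
\item[(a)] The vector $v=(I-\cH_w/z)^{-1}\mathbf 1$ exists and has entries at least $1$. Its local estimators satisfy $w\cdot R(x)\le w\cdot e+3\gamma$ for every $x$.
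\item[(b)] Let $L=\lceil\frac2\gamma(n+\log\frac{16m}{\gamma^3})\rceil$. For any string $s$, $\cO(m^2\gamma^{-4}\log(2m/\delta'))$ draws from the clamped distribution started at $s$ give numbers $r_i\ge0$ such that, with probability at least $1-\delta'$, $R_i(s)\le r_i\le R_i(s)+\gamma$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lemma~\ref{lem:energy} gives $w\cdot e\ge\lambda(w)-2\gamma$. Hence $\lambda(w)+\gamma\le z\le2$, and
\begin{equation}
\label{eq:ratio}
\|\cH_w\|/z=\lambda(w)/z\le1-\gamma/2 .
\end{equation}
The series $v=\sum_{\ell\ge0}z^{-\ell}\cH_w^\ell\mathbf 1$ therefore converges. Its terms are nonnegative and the first is $\mathbf 1$, so $v(x)\ge1$. From $\cH_wv=z(v-\mathbf 1)$ we get $w\cdot R(x)=z(1-1/v(x))\le z$.

(b) First allow paths of every length. The weights~\eqref{eq:path} of the paths of length $\ell$ sum to $z^{-\ell}(\cH_w^\ell\mathbf 1)(s)$, so the total weight is $v(s)$. Summing over everything after the first step gives
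\begin{equation}
P_i:=\Pr[\ell\ge1,\ i_1=i]=\frac{1}{v(s)}\sum_y\frac{w_i}{z}\matrixel{s}{H_i}{y}v(y)=\frac{w_iR_i(s)}{z}.
\end{equation}
Put $\zeta=\gamma^2/(4m)$. Using Eq.~\eqref{eq:ratio}, $\|\mathbf 1\|_2=2^{n/2}$, and $v(s)\ge1$, we find
\begin{equation}
\Pr[\ell>L]\le2^{n/2}\sum_{\ell>L}(1-\gamma/2)^\ell\le2^{n/2}\,\frac2\gamma\,\exp(-\gamma L/2)\le\frac\zeta2 .
\end{equation}
The clamped distribution is this law conditioned on $\ell\le L$, and conditioning changes each $P_i$ by at most $\zeta/2$. With $\cO(\zeta^{-2}\log(2m/\delta'))$ draws, the observed frequencies thus satisfy $|\hat P_i-P_i|\le\zeta$ for all $i$ with probability at least $1-\delta'$. Since $z/w_i\le2m/\gamma$, this gives $|z\hat P_i/w_i-R_i(s)|\le\gamma/2$. We take $r_i=z\hat P_i/w_i+\gamma/2$.
\end{proof}

\section*{Supplementary Note 3: Convergence of the learning rule}

Here we prove the upper bounds in Theorem~\ref{thm:main}. Write $a_i=\expval{H_i}_\eta$, and label the quantities of round $t$ by a superscript. Note that $\gamma<1/17$ and that Eq.~\eqref{eq:M} gives $\gamma^2M\ge\log(2m/\delta)$.

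\subsection*{Accuracy of the estimates}

Gibbs states of a sign-free ansatz have nonnegative entries, so their expectation values $\expval{H_i}$ lie in $[0,1]$. We estimate each one by measuring $H_i$ on separate copies and clipping the mean to $[0,1]$. The rule is well defined even if an estimate is inaccurate, because $z\ge3\gamma$ and every multiplier in Eq.~\eqref{eq:update} is at least $1-\gamma$.

There are at most $J=2M+2n/\gamma^2+1$ estimation steps, counting both phases and the final stage. We allow each to fail with probability $\delta'=\delta/(2J)$, given that the earlier ones succeeded. Let $\mathcal A$ be the event that all succeed, so that $\Pr[\mathcal A]\ge1-\delta/2$.

We have $\log(2m/\delta')\in\cO(\Lambda)$, $M\in\cO(\Lambda/\epsilon^2)$, and $J\in\cO((n+\Lambda)/\epsilon^2)$. Each quantum step uses $\cO(m\Lambda/\epsilon^2)$ Gibbs states. By Lemma~\ref{lem:clamped}(b), each of the $M$ clamped phases uses $\cO(m^2\Lambda/\epsilon^4)$ paths. These give the totals stated in the theorem.

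\subsection*{The total weight grows slowly}

Assume $\mathcal A$ and fix a round. Put $u_i=W_i/\sum_jW_j$, so that $w_i=(1-\gamma)u_i+\gamma/m$. Lemma~\ref{lem:clamped}(a) and $R_i(s^t)-e_i\ge-1$ give
\begin{equation}
(1-\gamma)\,u\cdot(R(s^t)-e)=w\cdot(R(s^t)-e)-\frac\gamma m\sum_i(R_i(s^t)-e_i)\le4\gamma .
\end{equation}
Thus $u\cdot(R(s^t)-e)\le5\gamma$ and $u\cdot(r-e)\le6\gamma$. The update therefore multiplies $\sum_jW_j$ by at most $1+6\gamma^2$. The total weight starts at $1$, each $W_i$ starts at $1/m$, and $r_i\ge R_i(s^t)$. On $\mathcal A$ we conclude that
\begin{equation}
\label{eq:upper}
\prod_{t=1}^M\left[1+\gamma\big(R_i^t(s^t)-e_i^t\big)\right]\le m\exp(6\gamma^2M)\qquad\forall i.
\end{equation}

\subsection*{A lagging expectation value forces growth}

In this step we do not condition on $\mathcal A$. If the free phase of round $t$ is inaccurate, we define $R_i^t$ from $v=\mathbf 1$ for the purpose of the analysis. In every case, $e^t$ and the functions $R_i^t$ are determined before $s^t$ is read, and $s^t$ has law $q$ independently of everything before. By Lemma~\ref{lem:reciprocal}, each factor of
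\begin{equation}
Q_i=\prod_{t=1}^M\frac{\exp[\gamma(a_i-e_i^t)-5\gamma^2]}{1+\gamma\big(R_i^t(s^t)-e_i^t\big)}
\end{equation}
is positive and has conditional expectation at most $1$. Hence $\mathbb EQ_i\le1$. By Markov's inequality and a union bound, the event $\mathcal B$ that $Q_i\le2m/\delta$ for all $i$ has probability at least $1-\delta/2$.

The event $\mathcal A\cap\mathcal B$ has probability at least $1-\delta$, and we assume it from now on. Combining $Q_i\le2m/\delta$ with Eq.~\eqref{eq:upper} gives
\begin{equation}
\gamma M(a_i-\bar e_i)-5\gamma^2M\le\log\frac{2m}\delta+\log m+6\gamma^2M\le8\gamma^2M .
\end{equation}
Therefore
\begin{equation}
\label{eq:dominate}
\bar e_i\ge a_i-13\gamma\qquad\forall i.
\end{equation}

\subsection*{The final stage}

The state $\bar\sigma=\frac1M\sum_t\sigma^t$ satisfies $\expval{H_i}_{\bar\sigma}\ge\bar e_i-\gamma$. Whenever the final stage increases $\theta_i$, we have
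\begin{equation}
\expval{H_i}_{\rho_\theta}<\bar e_i-2\gamma\le\expval{H_i}_{\bar\sigma}-\gamma .
\end{equation}
Let $\theta'$ be the updated vector. The Golden--Thompson inequality and Hoeffding's lemma give
\begin{equation}
\log Z(\theta')-\log Z(\theta)\le\log\Tr[\rho_\theta e^{\gamma H_i}]\le\gamma\expval{H_i}_{\rho_\theta}+\gamma^2/2 .
\end{equation}
It follows that
\begin{equation}
S(\bar\sigma\|\rho_{\theta'})-S(\bar\sigma\|\rho_\theta)=\log Z(\theta')-\log Z(\theta)-\gamma\expval{H_i}_{\bar\sigma}<-\gamma^2/2 .
\end{equation}
This relative entropy is nonnegative and starts at no more than $n\log2$. There are thus at most $2n(\log2)/\gamma^2$ updates, and the stage stops before reaching its cap. The output has at most $2n/\gamma^2$ nonzero weights, and every Gibbs state used has weights of $\ell_1$ norm at most $2n/\gamma$. When the stage stops, Eq.~\eqref{eq:dominate} gives
\begin{equation}
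\expval{H_i}_{\rho_\theta}\ge\bar e_i-4\gamma\ge a_i-17\gamma=a_i-\epsilon\qquad\forall i.
\end{equation}
This proves the upper bounds in Theorem~\ref{thm:main}. \qed

\section*{Supplementary Note 4: Consequences of the one-sided guarantee}

\subsection*{Proof of Theorem~\ref{thm:recovery} in the main text}

Put $d_i=\expval{H_i}_{\rho_\theta}-\expval{H_i}_\tau$. Equations~\eqref{eq:onesided} and~\eqref{eq:maximal} give $d_i\ge-\epsilon$, so $|d_i|\le d_i+2\epsilon$. Since $\expval{\cH_{\theta^*}}_{\rho_\theta}\le\lambda(\theta^*)$, we also have $\theta^*\cdot d\le\Delta$. Together these give Eq.~\eqref{eq:l1}.

For the other two bounds, let $u$ be a top unit eigenvector of $\cH_{\theta^*}$. Suppose that $A=cI-\cH_{\theta^*}$ satisfies $A\succeq g(I-\dyad{u})$ for some $c$ and some $g>0$. We have
\begin{equation}
\expval{A}_{\rho_\theta}=\expval{A}_\tau-\theta^*\cdot d\le\expval{A}_\tau+\epsilon\|\theta^*\|_1 .
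\end{equation}
Both $1-\matrixel{u}{\tau}{u}$ and $1-\matrixel{u}{\rho_\theta}{u}$ are then at most $(\expval{A}_\tau+\epsilon\|\theta^*\|_1)/g$. Equation~\eqref{eq:fvdg} and the triangle inequality give
\begin{equation}
\tfrac12\|\rho_\theta-\tau\|_1\le2\sqrt{(\expval{A}_\tau+\epsilon\|\theta^*\|_1)/g}.
\end{equation}
Taking $c=\lambda(\theta^*)$, with $g$ the spectral gap, proves Eq.~\eqref{eq:gap}. For Eq.~\eqref{eq:trace}, take $\tau=\eta$ and $c=\log Z(\theta^*)$. Then $A=-\log\rho_{\theta^*}\succeq0$ and $\expval{A}_\eta=S(\eta\|\rho_{\theta^*})$. Every eigenvalue of $\rho_{\theta^*}$ after the largest is at most $1/2$, so we may take $g=\log2$. \qed

\subsection*{Proof of the upper bound in Theorem~\ref{thm:agnostic}}

Put $d_i=\expval{H_i}_{\rho_\theta}-\expval{H_i}_\eta$ and $F(\phi)=-\Tr[\rho_\theta\log\rho_\phi]\ge0$. By Eq.~\eqref{eq:loss},
\begin{equation}
S(\eta\|\rho_\phi)=F(\phi)+\phi\cdot d .
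\end{equation}
Let $\phi^*$ minimize this over $\Theta$. The function $F$ differs from $S(\rho_\theta\|\rho_\phi)$ by a constant, so $F(\hat\phi)\le F(\phi^*)+\xi\le\kappa F(\phi^*)+\xi$.

Let $N$ be the set of indices of non-diagonal operators. We have $d_i+\epsilon\ge0$ for all $i$. For $i\notin N$ we also have $d_i\le\epsilon$, because $I-H_i$ belongs to the ansatz. Hence
\begin{equation}
\hat\phi\cdot d\le\sum_{i\in N}\hat\phi_i(d_i+\epsilon)+\epsilon B\le\kappa\sum_{i=1}^m\phi_i^*(d_i+\epsilon)+\epsilon B\le\kappa\,\phi^*\cdot d+(\kappa+1)\epsilon B .
\end{equation}
Adding the bounds on $F(\hat\phi)$ and $\hat\phi\cdot d$ gives Eq.~\eqref{eq:agnostic}. \qed

\subsection*{Proof of Corollary~\ref{cor:gen}}

For each function $f:\{0,1\}^n\to\{0,1\}$, include the diagonal operators with entries $f$ and $1-f$. For each permutation $\pi$, with matrix $P_\pi$, include $H_\pi=(P_\pi+P_\pi^T)/2$, and also $I-H_\pi$ if $H_\pi$ is diagonal. This is a sign-free ansatz with $m\le2K$, and $\expval{H_\pi}_\eta=A_\pi(q)$. Theorem~\ref{thm:main} gives the claim for each $f$, together with $\expval{H_\pi}_{\rho_\theta}\ge A_\pi(q)-\epsilon$. Applying Eq.~\eqref{eq:maximal} to the distribution $p_\theta$ gives $A_\pi(p_\theta)\ge\expval{H_\pi}_{\rho_\theta}$. \qed

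\section*{Supplementary Note 5: Obstructions and lower bounds}

\subsection*{Proof of Proposition~\ref{prop:obstruction}(a)}

At most $n^k$ strings lie at Hamming distance between $1$ and $k$ from a given string. By a union bound, with the stated probability no two samples are at such a distance. A non-diagonal Pauli string of weight at most $k$ flips between $1$ and $k$ bits, so its expectation value in $\hat\eta$ is then zero. The loss $S(\hat\eta\|\rho_\theta)$ thus depends on the off-diagonal weights only through $\log Z(\theta)$. Jensen's inequality gives
\begin{equation}
Z(\theta)=\sum_x\matrixel{x}{e^{\cH_\theta}}{x}\ge\sum_xe^{\matrixel{x}{\cH_\theta}{x}} .
\end{equation}
The right-hand side is the partition function with the off-diagonal weights removed. Equality requires every $\ket x$ to be an eigenvector of $\cH_\theta$. Distinct Pauli strings are linearly independent, so this happens only if all off-diagonal weights vanish. \qed

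\subsection*{A distribution that hides its lack of coherence}

Both exponential lower bounds follow from one birthday argument.

\begin{lemma}
\label{lem:birthday}
Let $A$ be a convex combination of $X_1,\dots,X_n$. Let $\alpha\in(0,1]$ and assume $K=\lfloor\alpha2^n/8\rfloor\ge1$. Suppose an algorithm reads $M$ samples, and that an event $\mathcal E$ determined by its output has probability at least $2/3$ when $q$ is uniform and at most $1/3$ whenever $\expval{A}_\eta<\alpha$. Then $M^2\ge5K/12$.
\end{lemma}

\begin{proof}
Draw a list of $K$ independent uniform strings. Let $N_x$ count the occurrences of $x$, and put $q(x)=N_x/K$. Write $x^{(j)}$ for $x$ with bit $j$ flipped. The counts are integers, so
\begin{equation}
\mathbb E\expval{X_j}_\eta=\frac1K\sum_x\mathbb E\sqrt{N_xN_{x^{(j)}}}\le\frac1K\sum_x\mathbb E\left[N_xN_{x^{(j)}}\right]=\frac{K-1}{2^n}\le\frac\alpha8 .
\end{equation}
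Since $\expval{A}_\eta\ge0$, Markov's inequality gives $\Pr[\expval{A}_\eta\ge\alpha]\le1/8$. For this random $q$ we therefore have $\Pr[\mathcal E]\le1/3+1/8$.

Sampling from $q$ means choosing $M$ positions in the list. If the positions are distinct, the samples are independent and uniform. The law of the data is thus within total variation distance $M^2/(2K)$ of its law under the uniform distribution. Hence $M^2/(2K)\ge2/3-1/3-1/8=5/24$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:obstruction}(b)}

The uniform distribution has $\expval{X_1}_\eta=1$. Apply Lemma~\ref{lem:birthday} with $A=X_1$, $\alpha=1/2$, and $\mathcal E$ the event that $\expval{X_1}_{\rho_\theta}\ge3/4$. \qed

\subsection*{Proof of the lower bound in Theorem~\ref{thm:agnostic}}

Put $c=\frac12\log(2C+2)$. Since $C<\kappa$, we can choose $\Gamma\ge1$ such that
\begin{equation}
\label{eq:Gamma}
\kappa\Gamma-c-1>C(\Gamma+1)+1 .
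\end{equation}
Set $\epsilon=e^{-2\kappa\Gamma}/(\kappa\Gamma)$, so that $\epsilon B=ne^{-2\kappa\Gamma}\le n$. With $a_j=\expval{X_j}_\eta\ge0$, the loss is
\begin{equation}
S(\eta\|\rho_\phi)=\sum_j\left[\log(2\cosh\phi_j)-\phi_ja_j\right].
\end{equation}
Let $\bar\phi$ be the mean of the returned weights, and let $\mathcal E$ be the event that $\bar\phi\ge\kappa\Gamma-c$.

If $q$ is uniform, the loss is $\sum_j\log(1+e^{-2\phi_j})$, whose minimum over $\Theta$ is at most $ne^{-2\kappa\Gamma}$. By $\log(1+y)\ge y/2$ on $[0,1]$ and convexity, the loss is at least $\frac n2e^{-2\bar\phi}$. Success then implies $e^{-2\bar\phi}\le2(C+1)e^{-2\kappa\Gamma}$, which is the event $\mathcal E$.

Now suppose that $\frac1n\sum_ja_j<1/(\kappa\Gamma)$. The minimum loss is at most $n\log(2\cosh\Gamma)\le n(\Gamma+1)$. On $\mathcal E$, the loss of the output is at least $n\bar\phi-\kappa\Gamma\sum_ja_j>n(\kappa\Gamma-c-1)$. By Eq.~\eqref{eq:Gamma}, the algorithm fails on $\mathcal E$, so $\Pr[\mathcal E]\le1/3$. Lemma~\ref{lem:birthday}, with $A=\frac1n\sum_jX_j$ and $\alpha=1/(\kappa\Gamma)$, gives $M\in\Omega(2^{n/2})$. \qed

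\subsection*{Proof of the lower bound in Theorem~\ref{thm:main}}

Take the ansatz $\{(I\pm Z_j)/2\}_{j=1}^n$. A solution reproduces every $\expval{Z_j}_\eta$ to within $2\epsilon$. Choose $j$ uniformly at random, and let $q_j$ be the product distribution in which $Z_j$ has mean $6\epsilon$ and all other bits are unbiased. In a solution, $\expval{Z_j}_{\rho_\theta}\ge4\epsilon$, while $\expval{Z_k}_{\rho_\theta}\le2\epsilon$ for $k\ne j$. A solution therefore identifies $j$.

The Kullback--Leibler divergence of $q_j$ from the uniform distribution is at most the $\chi^2$ divergence, which is $36\epsilon^2$. The mutual information between $j$ and the data is thus at most $36\epsilon^2M$. For success probability $2/3$, Fano's inequality gives
\begin{equation}
36\epsilon^2M\ge\tfrac23\log n-\log2 .
\end{equation}
For $n\ge4$ and $m=2n$, this is $M\in\Omega(\epsilon^{-2}\log m)$. \qed

\end{document}
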